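\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\boldsymbol\Lambda}
\newcommand{\cN}{\mathcal N}
\newcommand{\diag}{\operatorname{diag}}

\title{A square-root law for inverse reinforcement learning in heterogeneous mean-field social optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when the optimal policy of a cooperative population determines its social cost. We consider infinite-horizon linear-quadratic social optimization in the mean-field (MF) limit, with multiplicative noise and indefinite weights. The agents have $n$ states and $m<n$ inputs, share one cost, and belong to $k$ dynamical types. For $k=1$ the cost is not unique, even up to scale. We give an explicit integer $k_*$, within two of $\sqrt{(n+1)/(2m)}$, with the following property. For generic dynamics and almost every admissible cost, the policy determines the MF coupling weight up to scale if and only if $k\ge k_*$. When agents track an unknown scalar multiple of the population average, $k_*$ types determine the entire social cost in the same sense, and $k_*-2$ types do not. In contrast, at least $(n+1)/(2m)$ experts are needed if they are observed in isolation. Under a checkable irreducibility condition on the policy, the threshold $k_*$ also governs arbitrary smooth couplings through the average, up to a linear term. Under rank conditions on the data, the quadratic weights are recovered by linear least squares, without a model or an initial guess.
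\end{abstract}

\section{Introduction}
Mean-field (MF) social optimization describes a large population that minimizes the sum of its members' costs. Its linear-quadratic (LQ) theory goes back to \citet{HCM}, whose agents share their cost weights but may have different dynamics. Inverse reinforcement learning (RL) starts from the behavior of such a population and seeks the cost. A cost is more useful than a copied policy only if it remains valid when the dynamics change, so it matters whether the true cost can be found.

Since \citet{Kalman}, it has been known that one stationary feedback gain is optimal for many quadratic costs. LQ inverse RL therefore settles for \emph{equivalent} weights, which reproduce the expert's gain on the expert's plant. This is the goal of \citet{Xue} for deterministic systems and of \citet{SunJia} for stochastic systems. \citet{CLW} introduced the inverse problem for indefinite MF social optimization with multiplicative noise. They treat identical agents, propose iterations for equivalent weights, and describe the non-uniqueness of those weights.

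Related work meets the same obstacle. \citet{Gunther} represent the costs consistent with a stochastic LQ Nash equilibrium by a kernel. \citet{LL} show that the inverse problem for LQ Gaussian MF games is not injective. \citet{Liao} give rank conditions for identification in finite-state entropy-regularized MF games. Uniqueness results exist on a finite horizon, where the gain varies in time \citep{ZR}. For stationary policies, the established remedy is to observe experts in several environments \citep{Amin,CCS,Rolland}. In the LQ case each environment supplies only $mn$ numbers, so at least $(n+1)/(2m)$ environments are needed.

In this paper, we show that cooperation reduces this number to its square root. When $k$ types of agents work together, every type responds to the mean state of every type. One population thus displays $k^2$ response blocks, all produced by the same coupling weight.

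Turning this observation into a theorem raises three difficulties. First, the $k^2$ blocks come from only $k$ plants, so they might be largely redundant. Second, control-dependent noise gives each type its own unknown effective control weight. Third, the weights are indefinite, so positivity cannot be used to exclude candidates. We handle the first and third by showing that the type means form a system that is feedback equivalent to a generic large one, and then counting dimensions rank by rank over the complex numbers. We handle the second by a reciprocity relation between types, which fixes all effective control weights up to one common factor.

Our results are the following. All of them concern the MF limit and exact data.
\begin{enumerate}
\item[(1)] For generic dynamics and $k\ge2$, an irreducible policy imposes exactly $\min\{\binom{n+1}{2},\,k^2mn-\binom{km}{2}\}$ independent conditions on the coupling weight, once the scale is fixed. Almost every admissible cost has an irreducible policy. This gives the sharp threshold $k_*$, and a number of types independent of $n$ if the coupling is known to have bounded rank (Theorem~\ref{t:main} and Corollary~\ref{c:main}).
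\item[(2)] Suppose agents track an unknown scalar multiple of the average, as the experts do in both examples of \citet{CLW}. For generic dynamics and almost every such cost, $k_*$ types determine the entire social cost up to scale. This number is optimal to within one (Theorem~\ref{t:whole}).
\item[(3)] For generic dynamics and irreducible, possibly nonlinear, policies, the same $k_*$ types determine any smooth function of the average in the cost, up to scale and a linear term (Theorem~\ref{t:nonlinear}).
\item[(4)] Under rank conditions, a non-iterative model-free algorithm returns the identifiable quadratic weights (Theorem~\ref{t:data}).
\end{enumerate}

Section~\ref{s:problem} states the problem. Section~\ref{s:model} proves the identifiability results, and Section~\ref{s:data} gives the model-free algorithm. Section~\ref{s:examples} contains examples, including an explicit population with a closed-form inverse. Section~\ref{s:end} concludes.

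\textbf{Notation:} $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, and $d_n=\binom{n+1}{2}$ is its dimension. We write $\|x\|_Q^2=x^\top Qx$ even for indefinite $Q$. The symbol $\top$ never includes conjugation, while $*$ does. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial. In particular, a generic property of populations holds for almost every small perturbation of any population of identical agents.

\section{Problem Formulation}\label{s:problem}
\subsection{Mean-Field Social Control for a Heterogeneous Expert Population}
The population has $k$ types, in fixed proportions $\pi_1,\dots,\pi_k>0$. An agent of type $j$ obeys
\[
dx_j=(A_jx_j+B_ju_j)\,dt+(C_jx_j+D_ju_j)\,dw_j,
\]
where $x_j\in\mathbb R^n$, $u_j\in\mathbb R^m$, and each agent has its own scalar Brownian motion. Initial states are square integrable and independent of the noise. A matrix $K_j$ is a \emph{stabilizer} if $u_j=-K_jx_j$ gives $\mathbb E\|x_j(t)\|^2\to0$ from every initial state. In that case $A_j-B_jK_j$ is Hurwitz. The following assumption is in force for all expert populations.

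\begin{assum}\label{a:1}
We have $1\le m<n$. Each type has a stabilizer, $(A_j,B_j)$ is controllable, and $B_j$ has rank $m$.
\end{assum}

Every agent has the running cost $\|x-\Gamma\bar x\|_Q^2+\|u\|_R^2$, where $\bar x$ is the population average and $Q\in\mathbb S^n$, $R\in\mathbb S^m$ may be indefinite. In the MF limit $\bar x=\sum_j\pi_j\mathbb Ex_j$, and the social cost per agent is
\begin{equation}\label{cost}
\mathcal J=\int_0^\infty\Big[\sum_j\pi_j\,\mathbb E\big(\|x_j\|_Q^2+\|u_j\|_R^2\big)-\|\bar x\|_M^2\Big]dt,
\qquad M=Q-(I-\Gamma)^\top Q(I-\Gamma).
\end{equation}
We call $M$ the \emph{coupling weight}. It is the matrix $Q_\Gamma$ of \citet{CLW}. The cost is minimized over adapted controls for which states and controls are square integrable on $[0,\infty)$.

For $P\in\mathbb S^n$, the drift of $x_j^\top Px_j$ is the quadratic form in $(x_j,u_j)$ with matrix
\[
\mathcal T_j(P)=\begin{pmatrix}A_j^\top P+PA_j+C_j^\top PC_j&PB_j+C_j^\top PD_j\\ B_j^\top P+D_j^\top PC_j&D_j^\top PD_j\end{pmatrix}.
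\]
Restricting this form to $u_j=-K_jx_j$, with $K_j$ a stabilizer, gives the closed-loop Lyapunov operator, which is invertible. Hence $\mathcal T_j$ is injective. The stochastic Riccati equation of type $j$ can be written as
\begin{equation}\label{sare}
\diag(Q,R)+\mathcal T_j(P_j)=[K_j\ \ I]^\top\Lambda_j[K_j\ \ I].
\end{equation}
A solution $(P_j,K_j,\Lambda_j)$ is \emph{stabilizing} if $\Lambda_j>0$ and $K_j$ is a stabilizer.

\begin{lem}[\citealp{AZ}]\label{l:AZ}
Suppose that type $j$ has a stabilizer and that $\diag(Q,R)+\mathcal T_j(P)>0$ for some $P\in\mathbb S^n$. Then \eqref{sare} has a unique stabilizing solution.
\end{lem}

The inequality is also necessary. Given a stabilizing solution, let $Y$ be the preimage of $I$ under the closed-loop Lyapunov operator. In the variables $(x,u+K_jx)$, the matrix $\diag(Q,R)+\mathcal T_j(P_j+\varepsilon Y)$ has diagonal blocks $\varepsilon I$ and $\Lambda_j+O(\varepsilon)$, and off-diagonal block $O(\varepsilon)$. It is therefore positive definite for small $\varepsilon>0$.

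To describe the means, put
\begin{gather*}
\bA=\diag(A_j),\quad \bB=\diag(B_j),\quad \bK=\diag(K_j),\quad \bL=\diag(\Lambda_j/\pi_j),\\
\bA_K=\bA-\bB\bK,\qquad J=[I_n\ \cdots\ I_n]\in\mathbb R^{n\times kn}.
\end{gather*}
Let $\xi_j=u_j+K_jx_j$, and stack $z_j=\pi_j\mathbb Ex_j$ and $v_j=\pi_j\mathbb E\xi_j$ into vectors $z$ and $v$. Then $\dot z=\bA_Kz+\bB v$ and $\bar x=Jz$. The MF Riccati equation for $S\in\mathbb S^{kn}$ and $L\in\mathbb R^{km\times kn}$ is
\begin{equation}\label{are}
\bA_K^\top S+S\bA_K-J^\top MJ=L^\top\bL L,\qquad \bB^\top S=\bL L.
\end{equation}
For $k=1$, equations \eqref{sare} and \eqref{are} are the two equations used by \citet{CLW}.

\begin{defn}
The weights $(Q,R,M)$ are \emph{admissible} if \eqref{sare} has a stabilizing solution for every $j$, and \eqref{are} has a solution with $\bA_K-\bB L$ Hurwitz.
\end{defn}

For admissible weights, It\^o's formula and \eqref{sare} give
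\begin{equation}\label{square}
\mathcal J=\sum_j\pi_j\mathbb E\|x_j(0)\|_{P_j}^2+\int_0^\infty\Big[\sum_j\pi_j\mathbb E\|\xi_j-\mathbb E\xi_j\|_{\Lambda_j}^2+\|v\|_{\bL}^2-\|Jz\|_M^2\Big]dt.
\end{equation}
By \eqref{are}, the last two terms integrate to $\|z(0)\|_S^2+\int_0^\infty\|v+Lz\|_{\bL}^2dt$. The unique optimal policy is thus
\begin{equation}\label{policy}
u_j=-K_jx_j-\pi_j^{-1}(Lz)_j.
\end{equation}

\subsection{Inverse RL Problem for the Learner}
The learner sees the gains $K_1,\dots,K_k,L$ in \eqref{policy}. It knows none of $Q$, $R$, $M$, or $\Lambda_j$.

\begin{defn}
Two admissible triples are \emph{equivalent} if they have the same gains. The coupling weight of $(Q,R,M)$ is \emph{identifiable} if every equivalent $(Q',R',M')$ has $M'=tM$ for some $t>0$.
\end{defn}

\begin{prob}
Find the smallest number of types for which the policy determines the coupling weight, or the entire social cost, up to scale. Recover these weights from trajectory data.
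\end{prob}

\begin{rem}
The social cost depends on $\Gamma$ only through $M$, so we take $M$ as the unknown. Where $Q$ and $I-\Gamma$ are nonsingular, the map $\Gamma\mapsto M$ is a submersion. Small changes of $M$ then come from changes of $\Gamma$. Also, a statement for almost every $(Q,R,M)$ holds for almost every $(Q,R,\Gamma)$.
\end{rem}

By \eqref{are}, $\bL L\bB=\bB^\top S\bB$ is symmetric. This is the symmetry condition of \citet{JK}. Here it relates the response of type $j$ to type $l$ with the response of type $l$ to type $j$. Below, ``block diagonal'' refers to $k$ blocks of size $m\times m$.

\begin{defn}\label{d:irr}
The policy is \emph{irreducible} if the symmetric block diagonal matrices $X$ for which $XL\bB$ is symmetric form a one-dimensional space. That space is then spanned by $\bL$.
\end{defn}

This is a rank test on $L\bB$. For $m=1$, it says that the nonzero off-diagonal entries of $L\bB$ define a connected graph on the types.

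\section{Model-Based Identifiability of the Social Cost}\label{s:model}
\subsection{Equivalent Weights}
For a real or complex pair $(A,B)$ with $\nu$ states and $\mu$ inputs, define
\[
\mathcal S(A,B)=\{A^\top S+SA:\ S=S^\top,\ SB=0\}.
\]
These are the quadratic potential-shaping terms \citep{NHR} that do not involve the input. The space is unchanged when $A$ is replaced by $A-BK$. The next lemma is classical \citep[cf.][]{Willems}; we include a proof that covers complex matrices.

\begin{lem}\label{l:freq}
Let $(A,B)$ be controllable, and let $X(s)=(sI-A)^{-1}B$. A symmetric matrix $H$ lies in $\mathcal S(A,B)$ if and only if $X(-s)^\top HX(s)\equiv0$. If $B$ has rank $\mu$, then $\mathcal S(A,B)$ has codimension $\nu\mu-\binom\mu2$.
\end{lem}
\begin{proof}
Feedback multiplies $X$ on the right by an invertible rational matrix, so we may assume that $A$ is Hurwitz. Then $H=A^\top S+SA$ for a unique symmetric $S$. From $AX(s)=sX(s)-B$ we get
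\[
X(-s)^\top HX(s)=-B^\top SX(s)-X(-s)^\top SB.
\]
The two terms on the right vanish at infinity and have their poles in opposite half-planes. Their sum is therefore zero if and only if $B^\top SX(s)\equiv0$. By controllability, this means $SB=0$. Finally, the codimension is $d_\nu-d_{\nu-\mu}=\nu\mu-\binom\mu2$.
\end{proof}

Let $G_j(s)=(sI-A_j)^{-1}B_j$. Two linear spaces, which depend only on the dynamics, describe what a policy cannot reveal:
\begin{align*}
\mathcal P&=\{(Q_o,R_o):\ \diag(Q_o,R_o)\in\operatorname{Im}\mathcal T_j\ \text{for all }j\},\\
\cN&=\{M_o\in\mathbb S^n:\ G_j(-s)^\top M_oG_l(s)\equiv0\ \text{for all }j,l\}.
\end{align*}
The first involves $k$ types, while the second involves $k^2$ pairs. By Lemma~\ref{l:freq},
\begin{equation}\label{N}
M_o\in\cN\iff J^\top M_oJ\in\mathcal S(\bA,\bB)=\mathcal S(\bA_K,\bB).
\end{equation}

\begin{thm}\label{t:class}
Let $(Q,R,M)$ be admissible. Every triple
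\begin{equation}\label{class}
t\,(Q,R,M)+(Q_o,R_o,M_o),\qquad t>0,\quad (Q_o,R_o)\in\mathcal P,\quad M_o\in\cN,
\end{equation}
is equivalent to it. If the policy is irreducible, there are no other equivalent triples.
\end{thm}
\begin{proof}
Write $\diag(Q_o,R_o)=\mathcal T_j(P_{oj})$ and $J^\top M_oJ=\bA_K^\top S_o+S_o\bA_K$ with $S_o\bB=0$. Then $tP_j-P_{oj}$, $t\Lambda_j$ and $tS+S_o$ solve \eqref{sare} and \eqref{are} for the weights \eqref{class}, with unchanged gains.

Conversely, mark the quantities of an equivalent triple with primes. The matrix $\bL'L\bB=\bB^\top S'\bB$ is symmetric. Irreducibility gives $\bL'=t\bL$, and $t>0$ because both matrices are positive definite. Subtract $t$ times the unprimed equations from the primed ones. Equation \eqref{sare} gives $(Q'-tQ,R'-tR)\in\mathcal P$. Equations \eqref{are} and \eqref{N} give $M'-tM\in\cN$.
\end{proof}

\begin{rem}
Irreducibility is used only to obtain $\bL'=t\bL$. If all $D_j=0$ and $R$ is known up to scale, this relation is automatic, and the conclusion holds for every expert.
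\end{rem}

We next show that irreducibility is typical, both for general weights and for $\Gamma=\gamma I$. In the latter case $M=\beta Q$ with $\beta=2\gamma-\gamma^2$.

\begin{lem}\label{l:irr}
Let $k\ge2$. For generic $(A_j,B_j,C_j,D_j)_{j\le k}$ satisfying Assumption~\ref{a:1}, the policy is irreducible for almost every admissible $(Q,R,M)$. It is also irreducible for almost every $(Q,R,\beta)$ such that $(Q,R,\beta Q)$ is admissible.
\end{lem}
\begin{proof}
First, we reduce both claims to one choice of weights. By Lemma~\ref{l:AZ} and its converse, the pairs $(Q,R)$ for which all equations \eqref{sare} have stabilizing solutions form a convex set containing $(I,I)$. Fix such a pair, and apply the same facts to the noise-free system $(\bA_K,\bB)$ with weights $(-J^\top MJ,\bL)$. The admissible $M$ form a convex set. This set contains $0$, with $S=0$, and hence contains every $M\le0$. Both parameter sets in the lemma are therefore connected.

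The linearization of each Riccati equation at its stabilizing solution is an invertible Lyapunov operator. By the implicit function theorem, both parameter sets are open and $L$ is real analytic on them. The map $X\mapsto XL\bB-(XL\bB)^\top$ on symmetric block diagonal matrices always has a nonzero kernel, and irreducibility says that it has corank one. Thus irreducibility holds almost everywhere once it holds at one point. We show that it holds at $(I,I,-\tau I)$ for large $\tau$. This point belongs to both families.

Next, we let $\tau\to\infty$. The matrices $\bK$ and $\bL$ do not depend on $\tau$. Put $\hat\bB=\bB\bL^{-1/2}$ and $\Sigma=\hat\bB^\top S\hat\bB=\bL^{1/2}L\hat\bB$. With $X=\bL^{1/2}Y\bL^{1/2}$, the matrix $XL\bB$ is symmetric exactly when $Y\Sigma=\Sigma Y$. The number $\|z(0)\|_S^2$ is the minimum of $\int_0^\infty(\|v\|_{\bL}^2+\tau\|Jz\|^2)dt$. Taking $v=0$ shows that $S=O(\tau)$, and then \eqref{are} gives $L=O(\sqrt\tau)$. Hence $S\hat\bB=L^\top\bL^{1/2}=O(\sqrt\tau)$. Multiplying the first equation in \eqref{are} by $\hat\bB^\top$ and $\hat\bB$ yields
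\[
\Sigma^2/\tau\to Z^\top Z,\qquad Z=[Z_1\ \cdots\ Z_k],\quad Z_j=\sqrt{\pi_j}\,B_j\Lambda_j^{-1/2}.
\]
Call $Z$ \emph{good} if the only symmetric block diagonal matrices commuting with $Z^\top Z$ are multiples of $I$. If $Z$ is good, the same is true of matrices commuting with $\Sigma^2$ for large $\tau$, so the policy is irreducible.

Goodness is a maximal-rank condition, so it is generic in $Z$ if it holds once. Let the last $n-m$ rows of $Z_j$ vanish, and call its first $m$ rows $X_j$. Choose $X_1=\diag(1,\dots,m)$ and $X_lX_l^\top=I+\mathbf 1\mathbf 1^\top$ for $l\ge2$, where $\mathbf 1$ is the vector of ones. Commutation means $Y_jX_j^\top X_l=X_j^\top X_lY_l$. The case $j=l=1$ makes $Y_1$ diagonal. The case $j=1$, $l\ge2$ then gives $Y_1X_l=X_lY_l$. So $Y_1X_lX_l^\top$ is symmetric, which forces $Y_1$ to be scalar. It follows that $Y_l=Y_1$, and this $Z$ is good.

Finally, we show that generic plants give a good $Z$. For $(Q,R)=(I,I)$ we have $P_j>0$. Given any $B_j'$ near $B_j$, set
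\[
K_j'=\Lambda_j^{-1}(B_j'^\top P_j+D_j^\top P_jC_j),\qquad
A_j'=A_j+\tfrac12P_j^{-1}(K_j'^\top\Lambda_jK_j'-K_j^\top\Lambda_jK_j).
\]
Then $(P_j,K_j',\Lambda_j)$ is the stabilizing solution for the nearby plant $(A_j',B_j',C_j,D_j)$. Since $\Lambda_j$ is unchanged, $Z$ can be perturbed freely in this way. The stabilizable populations whose $Z$ is not good therefore form a set with empty interior. This set is semialgebraic, so it lies in the zero set of a nonzero polynomial \citep[Chapter~2]{BCR}.
\end{proof}

\subsection{The Square-Root Law}
Define
\begin{equation}\label{kstar}
c_k=k^2mn-\binom{km}{2}=k^2m\Big(n-\frac m2\Big)+\frac{km}2,\qquad k_*=\min\{k:\ c_k\ge d_n\}.
\end{equation}
The sequence $c_k$ increases, and $c_1=d_n-d_{n-m}<d_n$, so $k_*\ge2$. With $\rho=\sqrt{(n+1)/(2m)}$,
\begin{equation}\label{root}
\rho\le k_*<\rho+2.
\end{equation}
Indeed, $d_n=\rho^2mn$ and $c_k\le k^2mn$, which gives the lower bound. Also $(\rho+1)^2\frac m{2n}\le\rho+1$, so $k\ge\rho+1$ implies $c_k\ge(\rho+1)^2(1-\frac m{2n})mn\ge d_n$.

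We compute $\dim\cN$ by counting the dimension of an incidence set, as in generic uniqueness proofs for phase retrieval \citep{BCE}. In the next lemma and the first part of the next proof, matrices and dimensions are complex. We use four standard facts \citep[see][]{Harris}:
\begin{itemize}
\item the theorem on the dimension of fibers;
\item projection along a projective variety preserves Zariski-closed sets;
\item symmetric $n\times n$ matrices of rank $q$ form a set of dimension $q(2n+1-q)/2$;
\item for a nondegenerate symmetric form on $\mathbb C^q$, the $h$-dimensional isotropic subspaces (those on which it vanishes) exist only for $h\le q/2$, and form a set of dimension $h(q-h)-d_h$.
\end{itemize}

\begin{lem}\label{l:count}
Let $H$ be a symmetric $\nu\times\nu$ matrix of rank $q$. In the space of pairs $(A,B)$ with $\nu$ states and $\mu$ inputs, the pairs with $H\in\mathcal S(A,B)$ form a set of codimension at least
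\[
\min\Big\{\nu\mu-\binom\mu2,\ \ \frac{q(\nu+\mu-q)}2\Big\}.
\]
\end{lem}
\begin{proof}
We count triples $(S,A,B)$ with $SB=0$ and $A^\top S+SA=H$. Let $V=\ker S$. The form $H$ vanishes on $V\times V$. Fix the integers
\[
y=\dim(V\cap\ker H),\qquad h=\dim V-y,\qquad p=\operatorname{rank}S=\nu-y-h.
\]
Then $0\le y\le\nu-q$. The image of $V$ in $\mathbb C^\nu/\ker H$ is isotropic of dimension $h$, so $h\le q/2$.

The subspace $V$ is specified by $V\cap\ker H$, by this image, and by a linear map from the image to $\ker H/(V\cap\ker H)$. The possible $V$ thus form a set of dimension
\[
y(\nu-q-y)+\big[h(q-h)-d_h\big]+h(\nu-q-y)=p(y+h)-y(q-h)-d_h.
\]
Given $V$, the choice of $S$ adds $d_p$ dimensions. Given $S$, the equation $SB=0$ imposes $p\mu$ independent conditions on $B$. The linear map $A\mapsto A^\top S+SA$ has as its image all forms that vanish on $V\times V$. The second equation therefore imposes $d_p+p(y+h)$ independent conditions on $A$.

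Adding up, the triples with these integers have dimension at most $\nu^2+\nu\mu-\kappa$, where
\[
\kappa=(\nu-y-h)\mu+y(q-h)+d_h.
\]
Their projection to $(A,B)$ has codimension at least $\kappa$. Since $\kappa$ is affine in $y$, it suffices to bound it at the two endpoints. At $y=0$,
\[
\kappa=\nu\mu-\binom\mu2+\frac{(\mu-h)(\mu-h-1)}2\ge\nu\mu-\binom\mu2.
\]
At $y=\nu-q$, we have $\kappa=(q-h)(\nu+\mu-q)+d_h\ge q(\nu+\mu-q)/2$.
\end{proof}

\begin{thm}\label{t:main}
Every population satisfying Assumption~\ref{a:1} has $\dim\cN\ge d_n-c_k$. For $k\ge2$, the following statements hold.
\begin{enumerate}
\item[(1)] Let $\mathcal C$ be a closed algebraic cone of complex symmetric $n\times n$ matrices with $\dim\mathcal C\le c_k$. Then $\cN\cap\mathcal C=\{0\}$ for generic $(A_j,B_j)_{j\le k}$.
\item[(2)] For generic $(A_j,B_j)_{j\le k}$, we have $\dim\cN=\max\{0,\ d_n-c_k\}$.
\end{enumerate}
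\end{thm}
\begin{proof}
Put $\nu=kn$ and $\mu=km$, so that $c_k=\nu\mu-\binom\mu2$. The lower bound follows from \eqref{N} and Lemma~\ref{l:freq}.

For (1), we first drop the block structure. Consider triples $(A,B,E)$ with $\nu$ states, $\mu$ inputs and $n$ outputs, and let $G(s)=E(sI-A)^{-1}B$. Say that a triple \emph{separates} $\mathcal C$ if no nonzero $M\in\mathcal C$ satisfies $G(-s)^\top MG(s)\equiv0$. After clearing denominators, this identity is linear in $M$ and polynomial in the triple. The projectivization of $\mathcal C$ is a projective variety. Hence the separating triples form a Zariski-open set.

Fix $E$ of rank $n$, and let $\mathcal C_q$ consist of the elements of $\mathcal C$ of rank $q\ge1$. Since $k\ge2$, we have $\nu+\mu\ge2n+1$, and so
\[
\dim\mathcal C_q\le\min\Big\{c_k,\ \frac{q(2n+1-q)}2\Big\}\le\min\Big\{c_k,\ \frac{q(\nu+\mu-q)}2\Big\}.
\]
For $M\in\mathcal C_q$, the matrix $E^\top ME$ has rank $q$. By Lemma~\ref{l:count}, the pairs with $E^\top ME\in\mathcal S(A,B)$ form a set of codimension at least $\dim\mathcal C_q$. This set depends only on the line through $M$, and these lines form a family of dimension $\dim\mathcal C_q-1$. The union over all $M$ and $q$ therefore has positive codimension. By Lemma~\ref{l:freq}, $(A,B,E)$ separates $\mathcal C$ for generic $(A,B)$.

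Next, we turn one such triple into a population. Let $(A^0,B^0)$ be the Brunovsk\'y pair with $n$ states and $m$ inputs whose controllability indices differ by at most one. The indices of $(I_k\otimes A^0,I_k\otimes B^0)$ also differ by at most one. So do those of a generic pair $(A,B)$, because the first $\nu$ columns of $[B\ AB\ \cdots]$ are independent. These two pairs thus have the same indices. By the theorem of \citet{Brunovsky}, they are related by state feedback and changes of state and input coordinates.

If $E$ is transformed along with the state, these operations only multiply $G$ on the right by an invertible rational matrix. They therefore preserve separation. Hence $(I_k\otimes A^0,I_k\otimes B^0,[E_1\ \cdots\ E_k])$ separates $\mathcal C$ for some $n\times n$ matrices $E_j$. By openness, we may take every $E_j$ invertible. Define
\[
A_j=E_jA^0E_j^{-1},\qquad B_j=E_jB^0.
\]
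Then $G_j(s)=E_j(sI-A^0)^{-1}B^0$, so $(\bA,\bB,J)$ separates $\mathcal C$. The complex tuples $(A_j,B_j)_{j\le k}$ that fail to separate $\mathcal C$ thus form a proper Zariski-closed set. Its real points lie in the zero set of a nonzero real polynomial, which proves (1).

For (2), apply (1) to the complexification of a subspace of $\mathbb S^n$ of dimension $\min\{c_k,d_n\}$. This gives $\dim\cN\le\max\{0,d_n-c_k\}$, which matches the lower bound.
\end{proof}

\begin{cor}[Square-root law]\label{c:main}
Let Assumption~\ref{a:1} hold.
\begin{enumerate}
\item[(1)] If $k<k_*$, no admissible triple has an identifiable coupling weight.
\item[(2)] If $k\ge k_*$ and the dynamics are generic, the coupling weight is identifiable whenever the policy is irreducible, and hence for almost every admissible triple.
\item[(3)] Let $k\ge\max\{2,\,2\sqrt{r/m}\}$, and let the dynamics be generic. If two equivalent triples have an irreducible policy and coupling weights of rank at most $r$, these weights agree up to a positive factor.
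\end{enumerate}
\end{cor}
\begin{proof}
In (1) there is a nonzero $M_o\in\cN$. By Theorem~\ref{t:class}, the whole line $M+\mathbb RM_o$ consists of equivalent coupling weights, and a line does not lie in a ray. In (2) we have $\cN=\{0\}$, so Theorem~\ref{t:class} and Lemma~\ref{l:irr} apply. In (3), the matrix $M'-tM\in\cN$ has rank at most $2r$. Such matrices form a cone of dimension at most $2rn\le k^2mn/2\le c_k$, so $M'=tM$ by Theorem~\ref{t:main}(1).
\end{proof}

\begin{rem}
Below the threshold, the ambiguity matters for transfer. Take $0\ne M_o\in\cN$, and consider any second population whose space $\cN$ does not contain $M_o$. The generic condition $B_1^\top M_oB_1\ne0$ ensures this. For that population, write $X=(\mathrm i\omega I-\bA_K)^{-1}\bB$. If $(Q,R,M+\theta M_o)$ is admissible for it, then \eqref{are} gives
\[
\bL-X^*J^\top(M+\theta M_o)JX=(I+LX)^*\bL(I+LX)\ge0.
\]
Here $X$ and $\bL$ do not depend on $\theta$, so the inequality fails for some real $\omega$ and $\theta$. Some weights that reproduce the expert exactly are thus inadmissible for the second population, however close it is to the first.
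\end{rem}

\subsection{Recovery of the Entire Social Cost}
We now take $\Gamma=\gamma I$ with $\gamma$ unknown. Call a triple \emph{scalar} if it has the form $(Q,R,\beta Q)$. No structure is imposed on $Q$ or $R$.

\begin{thm}\label{t:whole}
Let Assumption~\ref{a:1} hold.
\begin{enumerate}
\item[(1)] Let $k\ge k_*$, and let the dynamics be generic. For almost every $(Q,R,\beta)$ with $(Q,R,\beta Q)$ admissible, the only equivalent scalar triples are its positive multiples.
\item[(2)] Let $k\le k_*-2$. Every admissible scalar triple is equivalent to a scalar triple with the same $\beta$ that is not one of its positive multiples.
\end{enumerate}
\end{thm}
\begin{proof}
For (1), note that generically $P\mapsto A_1^\top P+PA_1+C_1^\top PC_1$ is invertible and $P\mapsto B_1^\top P+D_1^\top PC_1$ is nonzero. Both hold, for example, when $A_1=I$ and $C_1=0$. If $\diag(Q_o,R_o)=\mathcal T_1(P)$, then $P$ lies in the kernel of the second map and is determined by $Q_o$ through the first. Hence there is a proper subspace $\mathcal Q\subset\mathbb S^n$ such that
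\begin{equation}\label{private}
(Q_o,R_o)\in\mathcal P\ \Longrightarrow\ Q_o\in\mathcal Q,\qquad\qquad (0,R_o)\in\mathcal P\ \Longrightarrow\ R_o=0.
\end{equation}
By Lemma~\ref{l:irr}, almost every admissible scalar triple has an irreducible policy, $\beta\ne0$ and $Q\notin\mathcal Q$. Let $(Q',R',\beta'Q')$ be equivalent to such a triple. Since $\cN=\{0\}$, Theorem~\ref{t:class} gives
\[
\beta'Q'=t\beta Q\ne0,\qquad (Q'-tQ,\ R'-tR)\in\mathcal P.
\]
So $Q'-tQ$ is a multiple of $Q$ that lies in $\mathcal Q$, and it must vanish. Then $R'=tR$ by \eqref{private}, and $\beta'=\beta$.

For (2), observe that $lm\ge n$ implies $c_l\ge l^2m^2-\binom{lm}2=d_{lm}\ge d_n$. Since $c_{k+1}<d_n$, we get $n>(k+1)m\ge2m$. Therefore
\[
c_{k+1}-c_k\ge(2k+1)m\Big(n-\frac m2\Big)\ge\frac32kmn\ge k(mn+d_m).
\]
Each $\operatorname{Im}\mathcal T_j$ has codimension $mn+d_m$ in $\mathbb S^{n+m}$, and $\cN$ has codimension at most $c_k$ in $\mathbb S^n$. The pairs $(Q_o,R_o)\in\mathcal P$ with $Q_o\in\cN$ thus form a space of dimension at least
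\[
d_n+d_m-k(mn+d_m)-c_k\ge d_n-c_{k+1}>0.
\]
Adding multiples of a nonzero $(Q_o,R_o,\beta Q_o)$ gives a line of equivalent scalar triples.
\end{proof}

\begin{rem}\label{r:isolated}
Suppose instead that the $k$ experts act in isolation, so that only $K_1,\dots,K_k$ are observed. With $K_j$ fixed, \eqref{sare} determines $P_j$ and $\Lambda_j$ linearly from $(Q,R)$ and leaves $mn$ homogeneous linear conditions on $(Q,R)$. All solutions near the true weights have $\Lambda_j>0$. Uniqueness up to scale therefore requires $kmn\ge d_n+d_m-1$, and so $k\ge(n+1)/(2m)=\rho^2$. By \eqref{root}, fewer than $\rho+2$ cooperating types suffice in Theorem~\ref{t:whole}.
\end{rem}

\begin{rem}
Some link between $Q$ and $M$ is necessary for Theorem~\ref{t:whole}. For unrestricted $M$, the space $\mathcal P$ remains invisible, and its dimension is at least $d_n+d_m-k(mn+d_m)$. The square-root law then applies to $M$, while $(Q,R)$ needs at least of order $n/m$ types.
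\end{rem}

\subsection{Nonlinear Couplings and Restricted Heterogeneity}
The threshold was found by counting entries of a matrix. It nevertheless persists when the coupling ranges over an infinite-dimensional class. Replace $-\|\bar x\|_M^2$ in \eqref{cost} by $F(\bar x)$, where $F$ is $C^\infty$. As in \eqref{square}, the means then minimize $\int_0^\infty(\|v\|_{\bL}^2+F(Jz))\,dt$.

Let $\Omega\subset\mathbb R^{kn}$ be open and connected, and write $\mathcal L=(\bA_Kz)\cdot\nabla$. We say that $(Q,R,F)$ \emph{generates} the policy $u_j=-K_jx_j-\pi_j^{-1}\psi_j(z)$ on $\Omega$ if \eqref{sare} has stabilizing solutions with gains $K_j$, and some $\Phi\in C^\infty(\Omega)$ satisfies
\begin{equation}\label{hjb}
F(Jz)+\mathcal L\Phi=\|\psi\|_{\bL}^2,\qquad \bB^\top\nabla\Phi=2\bL\psi.
\end{equation}
This is the Hamilton--Jacobi--Bellman equation with minimizer $v=-\psi(z)$. The policy is \emph{irreducible} if Definition~\ref{d:irr} holds with $L$ replaced by the Jacobian of $\psi$ at some point of $\Omega$.

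\begin{thm}\label{t:nonlinear}
Let Assumption~\ref{a:1} hold and let $\cN=\{0\}$, as is generic for $k\ge k_*$. If $(Q,R,F)$ and $(Q',R',F')$ generate the same irreducible policy on $\Omega$, then $F'-tF$ agrees with a linear function on $J\Omega$ for some $t>0$. If instead $k<k_*$, a nonzero quadratic form can be added to $F$ without changing the policy.
\end{thm}
\begin{proof}
For the last claim, take $M_o\ne0$ and $S_o$ as in the proof of Theorem~\ref{t:class}. Then $F-\|\cdot\|_{M_o}^2$ and $\Phi+\|\cdot\|_{S_o}^2$ satisfy \eqref{hjb}.

Now let $\cN=\{0\}$. Differentiating the second equation of \eqref{hjb} shows that $\bL(\nabla\psi)\bB$ and $\bL'(\nabla\psi)\bB$ are symmetric. Hence $\bL'=t\bL$ with $t>0$. The functions $f=F'-tF$ and $\phi=\Phi'-t\Phi$ satisfy
\[
f(Jz)+\mathcal L\phi=0,\qquad \bB^\top\nabla\phi=0.
\]
Put $X=\nabla^2\phi$, $\mathcal A(V)=\bA_K^\top V+V\bA_K$ and $\mathcal Y=\{J^\top MJ:M\in\mathbb S^n\}$. Differentiation gives
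\begin{equation}\label{hess}
\mathcal LX+\mathcal A(X)\in\mathcal Y,\qquad X\bB=0\qquad\text{on }\Omega.
\end{equation}

We first turn this inclusion into a differential equation. Let $\mathcal V$ be the span of all matrices $(\mathcal L^rX)(z)$ with $r\ge0$ and $z\in\Omega$. Applying $\mathcal L^r$ to \eqref{hess} shows that $\mathcal V\bB=0$ and $\mathcal A(\mathcal V)\subset\mathcal V+\mathcal Y$. By \eqref{N} and the invertibility of $\mathcal A$,
\begin{equation}\label{inj}
V\in\mathcal V\ \text{ and }\ \mathcal A(V)\in\mathcal Y\quad\Longrightarrow\quad V=0.
\end{equation}
Thus $\mathcal A$ induces an injection of $\mathcal V$ into $(\mathcal V+\mathcal Y)/\mathcal Y$. Comparing dimensions gives $\mathcal V\cap\mathcal Y=\{0\}$. Taking components in $\mathcal V$ in \eqref{hess}, we obtain $\mathcal LX=\mathcal F(X)$ for a constant linear map $\mathcal F:\mathcal V\to\mathcal V$.

Next, let $\mathcal E$ be the space of vectors $e$ for which the directional derivative $\partial_eX$ vanishes on $\Omega$. It contains $\operatorname{Im}\bB$. For $e\in\mathcal E$,
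\[
\partial_{\bA_Ke}X=\partial_e\mathcal LX-\mathcal L\partial_eX=\mathcal F(\partial_eX)-\mathcal L\partial_eX=0.
\]
So $\mathcal E$ is invariant under $\bA_K$, and controllability gives $\mathcal E=\mathbb R^{kn}$. Hence $X$ is constant, and \eqref{hess} and \eqref{inj} give $X=0$. Therefore $\nabla\phi$ is constant, and $f(Jz)=-\mathcal L\phi$ is linear in $z$ on $\Omega$. This linear function vanishes on $\ker J$, so it is a linear function of $Jz$.
\end{proof}

The last result of this section identifies which kind of heterogeneity produces the square root. Its first case, with a common input matrix, is the structure used by \citet{HCM}.

\begin{prop}\label{p:structure}
\begin{enumerate}
\item[(1)] Fix any $B$ of rank $m$, and let all $B_j=B$. If $k\ge k_*+1$, then $\cN=\{0\}$ for generic $A_1,\dots,A_k$.
\item[(2)] If all $A_j=A$, Assumption~\ref{a:1} holds and $km<n$, then $\cN\ne\{0\}$.
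\end{enumerate}
\end{prop}
\begin{proof}
For (1), the condition $\cN=\{0\}$ is Zariski open in $(A_j)$, so one example suffices. Choose coordinates with $B=[I_m\ 0]^\top$, and take
\[
A_k=0,\qquad A_j=\begin{pmatrix}0&0\\ B_j'&A_j'\end{pmatrix}\quad(j<k),
\]
with $(A_1',B_1')$ controllable. Let $M\in\cN$. The pair of types $(k,1)$ gives $B^\top MG_1(s)\equiv0$, so $M=\diag(0,M_2)$ by controllability. For $j<k$, the lower block of $G_j$ is $s^{-1}(sI-A_j')^{-1}B_j'$. Hence $M_2$ lies in the space $\cN$ of the $k-1$ pairs $(A_j',B_j')$, which have $n-m$ states.

If $n-m\le m$, a surjective $B_1'$ forces $M_2=0$. Otherwise, put $l=k-1$ and consider $g(x)=l^2mx-\binom{lm}2-x(x+1)/2$. This function is concave and is nonnegative at $x=m$ and $x=n$. Thus $g(n-m)\ge0$, and Theorem~\ref{t:main} gives $M_2=0$ for generic $(A_j',B_j')$.

For (2), Lemma~\ref{l:freq} gives $\cN=\mathcal S(A,[B_1\ \cdots\ B_k])$. This space has dimension at least $d_{n-km}>0$.
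\end{proof}

\section{Model-Free Integral Inverse RL}\label{s:data}
\subsection{Data-Driven Equations}
We use integral RL \citep{JJ} with the same kinds of data as \citet{CLW}. The expert gains come from regressing $u_j$ on $(x_j,z)$ in \eqref{policy}. A learner population with the same types and proportions is driven by exploratory inputs, and $v$ is formed with the expert gains $K_j$. On each data window $[a,b]$, consider
\begin{align}
\|z(b)\|_S^2-\|z(a)\|_S^2+\int_a^b\big(\|v\|_{\bL}^2-\|v+Lz\|_{\bL}^2-\|Jz\|_M^2\big)dt&=0,\label{data1}\\
\mathbb E\|x_j(b)\|_{P_j}^2-\mathbb E\|x_j(a)\|_{P_j}^2+\mathbb E\int_a^b\big(\|x_j\|_Q^2+\|u_j\|_R^2-\|u_j+K_jx_j\|_{\Lambda_j}^2\big)dt&=0.\label{data2}
\end{align}
These equations contain no system matrices and are linear in all unknowns.

\begin{assum}\label{a:data}
For each type, the expert samples of $(x_j,z)$ span $\mathbb R^{n+kn}$. Over the learner's windows, the matrices $\int_a^b\zeta\zeta^\top dt$ with $\zeta=(z,v)$ span $\mathbb S^{kn+km}$. For each $j$, the matrices $\mathbb E\int_a^b\zeta\zeta^\top dt$ with $\zeta=(x_j,u_j)$ span $\mathbb S^{n+m}$.
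\end{assum}

\subsection{Model-Free Implementation}
\citet{CLW} fix $R$, treat the individual equation first, and then treat the MF equation. We reverse the order, because the MF equation is what reveals the matrices $\Lambda_j$.

\begin{algo}\label{alg}\leavevmode
\begin{enumerate}
\item[1.] \textbf{Gains.} Compute $K_1,\dots,K_k$ and $L$ from the expert data by least squares.
\item[2.] \textbf{MF step.} Solve \eqref{data1} on all windows, together with $\operatorname{tr}\bL=1$, for symmetric $(S,\bL,M)$ with $\bL$ block diagonal.
\item[3.] \textbf{Individual step, for scalar triples.} Insert $Q=\alpha M$ and the computed $\Lambda_j$ in \eqref{data2}. Solve for $(\alpha,R,P_1,\dots,P_k)$, and set $\beta=1/\alpha$.
\end{enumerate}
\end{algo}

\begin{thm}\label{t:data}
Let Assumptions~\ref{a:1} and \ref{a:data} hold, let $\cN=\{0\}$, and let the expert policy be irreducible. Then Step~2 has a unique solution, which is a positive multiple of the expert's $(S,\bL,M)$. For the dynamics and weights of Theorem~\ref{t:whole}(1), Step~3 also has a unique solution. It returns the expert's $\beta$ and the same multiple of the expert's $(Q,R)$.
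\end{thm}
\begin{proof}
Step~1 is exact by Assumption~\ref{a:data}. By the chain rule, the left side of \eqref{data1} is the integral of the quadratic form in $(z,v)$ with matrix
\[
\begin{pmatrix}\bA_K^\top S+S\bA_K-J^\top MJ-L^\top\bL L&S\bB-L^\top\bL\\ \bB^\top S-\bL L&0\end{pmatrix}.
\]
By Assumption~\ref{a:data}, \eqref{data1} holds on all windows exactly when \eqref{are} holds. In the same way, It\^o's formula shows that \eqref{data2} is equivalent to \eqref{sare}.

Let $(S',\bL',M')$ solve Step~2. Irreducibility and the normalization give $\bL'=t\bL$ with $t=1/\operatorname{tr}\bL>0$. As in Theorem~\ref{t:class}, $M'-tM\in\cN=\{0\}$. Then $S'=tS$, since $\bA_K$ is Hurwitz. Conversely, this multiple of the expert's triple solves Step~2.

The expert's matrices, scaled by $t$, solve Step~3 with $\alpha=1/\beta$. The difference of two solutions satisfies $(\alpha_ot\beta Q,R_o)\in\mathcal P$. Since $\beta\ne0$ and $Q\notin\mathcal Q$, \eqref{private} gives $\alpha_o=0$ and $R_o=0$. The matrices $P_j$ agree because $\mathcal T_j$ is injective.
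\end{proof}

All the linear systems above have full column rank. Their least-squares solutions are therefore locally Lipschitz in the data.

\section{Examples}\label{s:examples}
\textbf{Example 1.} The table evaluates \eqref{kstar} and the lower bound of Remark~\ref{r:isolated}.
\begin{center}
\begin{tabular}{lccccc}
\hline
$(n,m)$&$(6,1)$&$(12,1)$&$(100,4)$&$(100,1)$&$(1000,1)$\\
\hline
Cooperating types, $k_*$&2&3&4&8&23\\
Isolated experts, at least&4&7&13&51&501\\
\hline
\end{tabular}
\end{center}

\textbf{Example 2.} We construct a population with of order $\sqrt n$ types for which $M$ has a closed form. The indexing follows the nested arrays of \citet{PV}. Let $m=1$, $n=2p$ and $h=\lceil\sqrt p\,\rceil$. Split $\mathbb R^n$ into coordinate planes indexed by $a\in\mathbb Z/p\mathbb Z$, and choose distinct positive frequencies $\omega_a$. For a shift $d$ and a sign $\sigma$, define a type by
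\[
A_{d,\sigma}=\bigoplus_a\sigma\,\omega_{a-d}\,O,\qquad O=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad B=\mathbf 1,\qquad D=0,
\]
with any $C_{d,\sigma}$ for which a stabilizer exists. Use the types $(d,+)$ for $d=0,-1,\dots,1-h$, and $(d',\pm)$ for $d'=0,h,\dots,(h-1)h$. There are at most $3\lceil\sqrt{n/2}\,\rceil$ of them.

Take any admissible weights, scaled so that $R=1$. Then $\bL=\diag(1/\pi_j)$, and the matrix
\[
W=(\bK+L)^\top\bL(\bK+L)-\bK^\top\bL\bK
\]
is known from the gains. Equation \eqref{are} reads $J^\top MJ=\bA^\top S+S\bA-W$.

Let $e_a^\pm$ be conjugate unit eigenvectors of $O$ in plane $a$, with eigenvalues $\pm\mathrm i$. Given $a$, $b$ and $\sigma$, choose listed shifts with $a-d\equiv b-d'\pmod p$. This is possible because $d'-d$ takes every value from $0$ to $h^2-1$. Let $\eta_1\in\mathbb C^{kn}$ be $e_a^+$ placed in block $(d,+)$, and let $\eta_2$ be $e_b^\sigma$ placed in block $(d',\sigma)$. Both are eigenvectors of $\bA$ with eigenvalue $\mathrm i\omega_{a-d}$. Hence $\eta_1^*(\bA^\top S+S\bA)\eta_2=0$, and
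\[
(e_a^+)^*Me_b^\sigma=-\eta_1^*W\eta_2.
\]
These relations and their conjugates give every entry of $M$ in an orthonormal basis. Distinct entries of $M$ use distinct entries of $W$. An error in $W$ therefore causes an error in $M$ that is no larger in Frobenius norm, in every dimension.

\section{Conclusion}\label{s:end}
For generic dynamics and almost every admissible cost, about $\sqrt{n/(2m)}$ cooperating types are necessary and sufficient to identify the MF coupling weight, and \eqref{kstar} gives the exact number. The same number identifies the entire social cost when $\Gamma$ is scalar. For irreducible policies, it also identifies any smooth coupling through the average, up to scale and a linear term. Under rank conditions, the quadratic weights follow from trajectory data by linear least squares.

Three questions remain open. Theorem~\ref{t:whole} does not decide the case $k=k_*-1$. We have no general bound on conditioning, which must deteriorate as the types become identical. Finally, we have not estimated the sampling error caused by a finite population.

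\end{document}
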